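\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Kol}{Kol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Normal approximation of the minimum distance estimator in exponential regression with many predictors}
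\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rate of an exponential lifetime depends log-linearly on $p$ predictors, the regression parameter can be estimated by minimizing a Cram\'er--von Mises distance. This estimator is known to be asymptotically normal for fixed $p$. We prove Berry--Esseen bounds for all its linear contrasts that allow $p$ to grow with the sample size $n$. For sub-Gaussian predictors and a finite integrating measure, the suitably centered global minimizer is normal up to an error of order $\sqrt{(p+\log n)/n}$ whenever $p\le cn/\log n$. For deterministic designs we give a bound in terms of the leverages whose order cannot be improved. The centering can be omitted when $p^2/n\to0$, and in general no further. We also correct the existing formula for the asymptotic variance.
\end{abstract}

\section{Introduction}

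The exponential distribution is the starting point of survival analysis, since it is the lifetime distribution with a constant hazard rate. Letting that rate depend on the characteristics of each individual, through $\lambda_i=\exp(\bx_i'\beta_0)$, gives the simplest proportional hazards model. \citet{Kim2023} proposed to estimate $\beta_0\in\R^p$ by the minimum distance (MD) method, with a weighted Cram\'er--von Mises (CvM) distance. The main theorem of that paper, Theorem 2.2, states that the estimator is asymptotically normal when $p$ is fixed.

Survival studies often record many predictors, so one would like to know how large $p$ may be and how accurate the normal approximation is. The answer involves three ranges of $p$. Call a design balanced if its leverages are $O(p/n)$.
\begin{itemize}
\item If $p=o(n^{1/2})$ and the design is balanced, every linear contrast of the global minimizer is asymptotically normal about its true value. This range cannot be enlarged (Theorems \ref{thm:fixed} and \ref{thm:center}).
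\item If $p=o(n^{2/3})$ and the design is balanced, normality with the same variance holds about a shifted center, with error $O(\sqrt{p/n}+p^{3/2}/n)$. This is true of the local minimizer, and of the global one under an identifiability condition. Neither the range nor the order of the error can be improved (Theorems \ref{thm:fixed} and \ref{thm:rate}, Remark \ref{rem:lattice}).
\item If $p\le cn/\log n$, the predictors are sampled from a sub-Gaussian distribution and the integrating measure is finite, the error for the centered global minimizer is $O(\sqrt{(p+\log n)/n})$, outside a set of designs of probability $O(1/n)$ (Theorem \ref{thm:random}).
\end{itemize}
For fixed $p$ and balanced designs we recover Kim's theorem with the rate $n^{-1/2}$ and a corrected variance. We also compute the leading term of the shift and show how to estimate it.

\section{Minimum distance estimation}

\subsection{Literature review}

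MD estimation goes back to \citet{Wolfowitz}, and its robustness was studied by \citet{Parr} and \citet{Donoho}, among others. \citet{KoulDeWet} used weighted CvM distances in linear regression. \citet{Koul2002} developed a general theory, which combines a local quadratic approximation of the distance with a monotonicity argument. \citet{Kim2023,Kim2026} placed the parameter in the modeled distribution function, which makes the distance smooth, and applied that theory. These normality theorems concern a fixed dimension. We know of no result for Kim's estimator that gives a rate or lets $p$ grow.

Much more is known about $M$-estimators in the linear model, beginning with \citet{Huber}. \citet{Portnoy} obtained normal contrasts for regular designs when $(p\log n)^{3/2}/n\to0$. \citet{Mammen} obtained a stochastic expansion when $hn^{1/3}(\log n)^{2/3}\to0$, where $h$ is the largest leverage. For strongly convex losses, \citet{Lei} proved coordinatewise normality about the mean with $p$ proportional to $n$. See also \citet{Chang} for bias-corrected least squares and \citet{Louart} for regularized $M$-estimators. The general theory of estimating equations in \citet{GaussNagler} gives normality in linear regression when $p^2\log n/n\to0$.

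These results concern criteria or equations with one summand per observation. The CvM distance is a double sum over the observations, and it is not convex. We treat its residual process as a second unknown, as \citet{NeweySmith} do with the auxiliary parameters of the generalized method of moments. We then cut off the nonlinear part of the resulting equations, so that they have a unique solution for every sample. The main step, Lemma \ref{lem:stab}, bounds the sensitivity of that solution to the data with constants free of $p$. We combine it with the normal approximation of \citet{ChenShao}, a quantitative form of Koul's monotonicity argument and, for random predictors, the leave-one-out idea of \citet{ElKaroui}.

\subsection{The distance function and the assumptions}

Let $Y_1,\dots,Y_n$ be independent exponential variables with rates $\lambda_i=\exp(\bx_i'\beta_0)$. The design $X$ and the weights $D$ are $n\times p$ matrices with rows $\bx_i'$ and $\bd_i'$. For a Borel measure $H$ on $(0,\infty)$, Kim's distance is
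\[
\cL(\beta)=\int\Big\|\sum_{i=1}^n\bd_i\big\{\mathrm I(Y_i\le y)-1+\exp(-ye^{\bx_i'\beta})\big\}\Big\|^2dH(y).
\]
Norms of matrices are operator norms, and $\|\cdot\|_H$ is the norm of $L_2(H;\R^p)$. Let $A$ be a nonsingular $p\times p$ matrix, and put $\bc_i=A'\bx_i$ and $u=A^{-1}(\beta-\beta_0)$. The \emph{standard choice} is $A=(X'X)^{-1/2}$, $D=XA$. Define
\[
h_i=\max(\|\bc_i\|^2,\|\bd_i\|^2),\qquad h=\max_i h_i,\qquad \tau=\Big(\sum_i h_i^2\Big)^{1/2}.
\]
For the standard choice, the $h_i$ are the leverages and $\tau^2\le ph$.

Write $F_i(y,z)=1-\exp(-\lambda_ie^zy)$ and $F_i(y)=F_i(y,0)$. The first two derivatives in $z$ at $0$ are $g_i(y)=\lambda_iye^{-\lambda_iy}$ and $\dot g_i(y)=(1-\lambda_iy)g_i(y)$. With $\eta_i(y)=\mathrm I(Y_i\le y)-F_i(y)$, let
\[
W(y)=\sum_i\bd_i\eta_i(y),\qquad m(y,u)=\sum_i\bd_i\{F_i(y,\bc_i'u)-F_i(y)\}.
\]
Then $L(u):=\cL(\beta_0+Au)=\|W-m(\cdot,u)\|_H^2$.

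The \emph{global} MD estimator is $\wh\beta=\beta_0+A\wh u$, where $\wh u$ minimizes $L$ over $\R^p$. The \emph{local} MD estimator minimizes $L$ over $\cN=\{u:\max_i|\bc_i'u|\le1\}$. When $h\to0$, this set eventually contains each of the bounded neighborhoods used by \citet{Kim2023}. Any measurable choice of minimizer is allowed, with an arbitrary value if there is none.

We make the following assumptions for some $K\ge1$. Everything except $K$ may depend on $n$.
\begin{itemize}
\item[\textbf{(a.1)}] $\|XA\|\le K$, $\|D\|\le K$, and $(\bd_i'\be)(\bc_i'\be)\ge0$ for all $i$ and all $\be\in\R^p$.
\item[\textbf{(a.2)}] There is a measurable $\gamma:(0,\infty)\to(0,1]$ such that $F_i(1-F_i)\le\gamma^6$ for all $i$, and the measure $d\nu=\gamma\,dH$ has mass at most $K$.
\item[\textbf{(a.3)}] For some $R>0$ and all unit vectors $\be$,
\[
\sum_i(\bd_i'\be)(\bc_i'\be)\,\mathrm I(R|\bc_i'\be|\le1)\int g_i\,d\nu\ge1/K.
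\]
\end{itemize}
The indicators in (a.3) all equal one when $R\le h^{-1/2}$, so we always take $R\ge h^{-1/2}$. A larger $R$ matters only for the global estimator. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change between occurrences.

\begin{rem}
Every finite $H$ satisfies (a.2) with $\gamma\equiv1$, whatever the rates. Lebesgue measure satisfies it with $\gamma(y)=e^{-\lambda_*y/6}$ if $\min_i\lambda_i\ge\lambda_*>0$, a restriction also made in \citet[Remark 2.1]{Kim2023}. So do mixtures of the two. Thus (a.2), which replaces Kim's integrability conditions, covers all three measures used in that paper.

For fixed $p$, Kim's conditions (a.1)--(a.3) and (a.10) give $h\to0$ and our (a.1), provided the matrix $\mathbf B$ there has eigenvalues bounded away from zero and the sign in (a.10) is common to all indices and directions. Kim's (a.9) gives our (a.3) with $R=h^{-1/2}$, by the Cauchy--Schwarz inequality and the bound $g_i\le C\gamma$. We do not need Kim's (a.7) or the convergence of any matrix.
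\end{rem}

Next we define the variance and the leading bias. Put
\begin{gather*}
\Gamma(y)=\sum_ig_i(y)\bd_i\bc_i',\qquad J=\int\Gamma'\Gamma\,dH,\\
\Lambda(y,t)=\sum_i\{F_i(y\wedge t)-F_i(y)F_i(t)\}\bd_i\bd_i'.
\end{gather*}
Lemma \ref{lem:basic} shows that $J$ is invertible. The linearized estimator is $u^0=J^{-1}\int\Gamma'W\,dH$, with residual $s^0=W-\Gamma u^0$. The matrices $\Sigma=\E u^0u^{0\prime}$ and $\Pi(y)=\E s^0(y)u^{0\prime}$ are
\begin{align}
\Sigma&=J^{-1}\iint\Gamma(y)'\Lambda(y,t)\Gamma(t)\,dH(y)\,dH(t)\;J^{-1},\label{eq:Sigma}\\
\Pi(y)&=\int\Lambda(y,t)\Gamma(t)\,dH(t)\,J^{-1}-\Gamma(y)\Sigma.\nonumber
\end{align}
Set $\sigma_a^2=a'\Sigma a$ and
\begin{equation}\label{eq:b0}
b^0=J^{-1}\int\sum_i\dot g_i(y)\Big\{(\bd_i'\Pi(y)\bc_i)\,\bc_i-\tfrac12(\bc_i'\Sigma\bc_i)\,\Gamma(y)'\bd_i\Big\}dH(y).
\end{equation}

We close this subsection with the known inequalities that we use. Let $\wt Y$ be an independent copy of $Y=(Y_1,\dots,Y_n)$. For a statistic $Z$, let $\Delta_kZ$ be its increment when $Y_k$ alone is replaced by $\wt Y_k$. For real $Z$, let $\Kol(Z)=\sup_t|\P(Z\le t)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function.

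\begin{lem}\label{lem:known}
(i) Let $Z$ be a bounded statistic with values in a separable Hilbert space. If $\sum_k\|\Delta_kZ\|^2\le v$ for all values of $Y$ and $\wt Y$, then $\E\|Z-\E Z\|^2\le v$ and $\P(\|Z-\E Z\|>t)\le2e^{-t^2/(8v)}$ for $t>0$.

(ii) Let $S=\sum_iS_i$ have variance one, where $S_i$ is a centered function of $Y_i$. For every bounded, centered, real statistic $V$,
\[
\Kol(S+V)\le6.1\sum_i\E|S_i|^3+2\Big\{\sum_k\E(\Delta_kV)^2\Big\}^{1/2}.
\]
\end{lem}

The first claim of (i) is the Efron--Stein inequality, applied to each coordinate. The second follows by applying \citet[Theorem 6.7]{BLM} to $\|Z-\E Z\|$. Part (ii) is \citet[Theorem 2.1]{ChenShao}, followed by the Cauchy--Schwarz and Efron--Stein inequalities.

\subsection{The MD estimator and its normal approximation}

Assumptions (a.1)--(a.3) are in force throughout this subsection.

\begin{lem}\label{lem:basic}
(i) $|\partial_z^kF_i(y,z)|\le C\gamma(y)$ for $1\le k\le4$ and $|z|\le1$. In particular, $\|\Gamma(y)\|\le C\gamma(y)$.

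(ii) There is $\alpha=\alpha(K)>0$ such that, for $u\in\cN$ and $w\in\R^p$,
\[
\|m(\cdot,u+w)-m(\cdot,u)\|_H\ge\alpha\min(\|w\|,R).
\]
If also $u+w\in\cN$, the right side may be replaced by $\alpha\|w\|$.

(iii) The eigenvalues of $J$ and $\Sigma$ lie in $[c,C]$, and $\|b^0\|\le C\tau$.
\end{lem}

\begin{proof}
(i) With $t=\lambda_ie^zy$, each derivative is $e^{-t}$ times a polynomial in $t$ without constant term. Its modulus is therefore at most $C\min(t,1)e^{-t/2}$. Since $2e<6$, this is at most $C\{F_i(y)(1-F_i(y))\}^{1/6}$.

(ii) Write $w=\|w\|\be$. Then $\int\be'\{m(y,u+w)-m(y,u)\}\,d\nu$ equals
\begin{equation}\label{eq:mono}
\int_0^{\|w\|}\Big[\sum_i(\bd_i'\be)(\bc_i'\be)\int\partial_zF_i(y,\bc_i'u+v\bc_i'\be)\,d\nu(y)\Big]dv,
\end{equation}
and every term is nonnegative. As $e^2<8$, for $|z|\le2$ we have
\[
\partial_zF_i(y,z)\ge e^{-2}\lambda_iy\exp(-e^2\lambda_iy)\ge c\,g_i(y)^8.
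\]
If $v\le R$, or if $u+w\in\cN$, this applies to every index counted in (a.3). The weights $(\bd_i'\be)(\bc_i'\be)\,d\nu(y)$ have total mass at most $K^3$. Hence (a.3) and H\"older's inequality show that the bracket is at least $c$ for such $v$. On the other hand, \eqref{eq:mono} is at most $\sqrt K\|m(\cdot,u+w)-m(\cdot,u)\|_H$ by the Cauchy--Schwarz inequality.

(iii) For a unit vector $\be$, we have $\be'J\be\ge K^{-1}(\int\be'\Gamma\be\,d\nu)^2\ge K^{-3}$. Part (i) and $\|\Lambda(y,t)\|\le K^2$ now bound $\|J\|$, $\|\Sigma\|$ and $\|\Pi(y)\|$ by $C$. The scalar coefficients of $\bc_i$ and $\Gamma'\bd_i$ in \eqref{eq:b0} are thus at most $C\gamma(y)h_i$ in modulus, and (a.1) gives $\|b^0\|\le C\tau$.

Finally, let $Z=\sum_i\bc_i(1-\lambda_iY_i)$. Since $\E\eta_i(y)(1-\lambda_iY_i)=g_i(y)$, we have $\E u^0Z'=I$. Therefore $1\le(\be'\Sigma\be)\Var(\be'Z)\le K^2\be'\Sigma\be$.
\end{proof}

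We now construct a statistic that is stable for every sample and that equals $\wh u$ with high probability. Let $r_i(y,z)=F_i(y,z)-F_i(y)-g_i(y)z$. In terms of $u$ and the residual $s=W-m(\cdot,u)$, the stationarity equations of $L$ read
\begin{equation}\label{eq:stat}
\begin{aligned}
\int\Gamma's\,dH+\sum_i\bc_i\int\partial_zr_i(y,\bc_i'u)\,\bd_i's(y)\,dH(y)&=0,\\
s+\Gamma u+\sum_i\bd_i\,r_i(\cdot,\bc_i'u)&=W.
\end{aligned}
\end{equation}
Let $\cE$ be the Hilbert space $\R\oplus L_2(\nu)$, and regard $(u,s)$ as an element of $\cE^p$. Define
\[
\cB_i(u,s)=(\bc_i'u,\bd_i's)\in\cE,\qquad \cT(u,s)=\Big(\int\Gamma's\,dH,\ s+\Gamma u\Big)\in\cE^p,
\]
and $\cB=(\cB_1,\dots,\cB_n):\cE^p\to\cE^n$. Then $\|\cB_i\|\le\sqrt{h_i}$ and $\|\cB\|\le K$. The equation $\cT(u,s)=(v,\phi)$ has the unique solution $u=J^{-1}(\int\Gamma'\phi\,dH-v)$, $s=\phi-\Gamma u$. Hence $\|\cT^{-1}\|\le C$ by Lemma \ref{lem:basic}.

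Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. For $0<\epsilon\le1/2$ and $\xi=(z,\rho)\in\cE$, put
\[
\Psi_i(\xi)=\Big(\chi(\|\xi\|^2/\epsilon^2)\int\partial_zr_i(y,z)\rho(y)\,dH(y),\ \ \chi(z^2/\epsilon^2)\,r_i(\cdot,z)\Big).
\]
By Lemma \ref{lem:basic}(i), on the support of each cutoff the factor that it multiplies has $k$th derivative $O(\epsilon^{2-k})$, for $k=0,1,2$. The $k$th derivative of the cutoff is $O(\epsilon^{-k})$. So the Fr\'echet derivatives of $\Psi_i$ satisfy
\begin{equation}\label{eq:Psi}
\Psi_i(0)=0,\qquad\dot\Psi_i(0)=0,\qquad\|\dot\Psi_i\|\le C\epsilon,\qquad\|\ddot\Psi_i\|\le C
\end{equation}
on all of $\cE$, with $C$ independent of $\epsilon$.

Let $\Psi$ act on $\cE^n$ coordinatewise. Fix $\epsilon=\epsilon(K)$ so small that $K^2\|\cT^{-1}\|\sup\|\dot\Psi\|\le1/2$. By the contraction principle, for each $\phi\in\cE^n$ the equation
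\begin{equation}\label{eq:fix}
\cT\vt+\cB^*\Psi(\cB\vt)=\cB^*\phi
\end{equation}
has a unique solution $\vt[\phi]$. Moreover, with $\cT_\xi=\cT+\cB^*\dot\Psi(\xi)\cB$ for $\xi\in\cE^n$,
\begin{equation}\label{eq:lip}
\vt[0]=0,\qquad\|\vt[\phi]-\vt[\wt\phi]\|\le C\|\cB^*(\phi-\wt\phi)\|,\qquad\|\cT_\xi^{-1}\|\le C.
\end{equation}

Take $\zeta_i=(0,\eta_i)$, so that $\E\zeta_i=0$, $\|\zeta_i\|\le\sqrt K$ and $\cB^*\zeta=(0,W)$. From now on,
\begin{gather*}
\vt=\vt[\zeta]=(\bar u,s),\qquad\xi_i=\cB_i\vt=(z_i,\rho_i),\\
b=\E\bar u,\qquad\mu_i=\E\xi_i,\qquad\delta=\max_i\|\mu_i\|.
\end{gather*}
The statistic $\vt$ is bounded, and it solves \eqref{eq:stat} whenever $\max_i\|\xi_i\|\le\epsilon$. The second component of \eqref{eq:fix} lets us define $s(y)$ for every $y$ by
\[
s(y)=W(y)-\bar m(y),\qquad\bar m(y)=\sum_i\bd_if_i(y,z_i),
\]
where $f_i(y,z)=g_i(y)z+\chi(z^2/\epsilon^2)r_i(y,z)$. For all real $z$,
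\begin{equation}\label{eq:f}
f_i(y,0)=0,\qquad|\partial_zf_i(y,z)|+|\partial_z^2f_i(y,z)|\le C\gamma(y).
\end{equation}

For a statistic $Z$, let $\nabla Z$ be the linear map $t\mapsto\sum_kt_k\Delta_kZ$ on $\R^n$. Let $Q$ be the $n\times n$ matrix with entries $Q_{ik}=\|\Delta_k\xi_i\|^2$.

\begin{lem}\label{lem:stab}
Suppose $h\le c$. For all values of $Y$ and $\wt Y$, all $i$ and all $y$,
\[
\|\nabla\vt\|\le C,\qquad\|\nabla\bar m(y)\|\le C\gamma(y),\qquad\sum_kQ_{ik}\le Ch_i,\qquad\|Q\|\le Ch.
\]
\end{lem}

\begin{proof}
Put $M=\|\nabla\vt\|$, which is finite. We use Schur's test: the squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum.

By \eqref{eq:lip}, $\|\Delta_k\vt\|\le C\sqrt h$. So the column sums of $Q$, and those of the matrix $((\Delta_kz_i)^2)_{i,k}$, are at most $Ch$. The $i$th row sum of the latter matrix is $\|\bc_i'\nabla\bar u\|^2\le hM^2$, so its norm is at most $ChM$. By Taylor's formula and \eqref{eq:f},
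\[
\nabla\bar m(y)=D'\,\mathrm{diag}\{\partial_zf_i(y,z_i)\}\,XA\,\nabla\bar u+D'N(y),
\]
where $|N_{ik}(y)|\le C\gamma(y)(\Delta_kz_i)^2$. Hence $\|\nabla\bar m(y)\|\le C\gamma(y)M$.

Also, $\nabla W(y)=D'\mathrm{diag}\{\Delta_k\eta_k(y)\}$ has norm at most $K$. Thus $\|\nabla s(y)\|\le C(1+M)$ for each $y$, and
\[
\sum_kQ_{ik}=\|\bc_i'\nabla\bar u\|^2+\int\|\bd_i'\nabla s(y)\|^2d\nu(y)\le Ch_i(1+M)^2.
\]
Schur's test gives $\|Q\|\le Ch(1+M)$.

It remains to bound $M$. Let $\pi_{ik}=\Delta_k\Psi_i(\xi_i)-\dot\Psi_i(\xi_i)\Delta_k\xi_i$. By \eqref{eq:Psi}, $\|\pi_{ik}\|\le CQ_{ik}$. Taking increments in \eqref{eq:fix} gives
\[
\cT_\xi\,\Delta_k\vt=\cB_k^*\Delta_k\zeta_k-\sum_i\cB_i^*\pi_{ik}.
\]
The operator $\cT_\xi$ does not depend on $k$. Multiply by $t_k$, where $\|t\|=1$, and sum over $k$. The first term on the right contributes a vector of norm at most $K(\sum_kt_k^2\|\Delta_k\zeta_k\|^2)^{1/2}\le C$. The second contributes at most $C\|Q\|$. Therefore $M\le C+Ch(1+M)$. For small $h$ this gives $M\le C$, and all four claims follow.
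\end{proof}

The next lemma locates the center of $\bar u$.

\begin{lem}\label{lem:mean}
Suppose $h\le c$. Then, for $t>0$,
\begin{gather}
\E\|\xi_i-\mu_i\|^2\le Ch_i,\qquad\P(\|\xi_i-\mu_i\|>t)\le2e^{-ct^2/h_i},\label{eq:conc}\\
\|\E\vt\|\le C\tau,\qquad\delta\le C\sqrt h\,\tau,\qquad\|b-b^0\|\le C\tau(\sqrt h+\delta).\label{eq:mean}
\end{gather}
\end{lem}

\begin{proof}
Lemmas \ref{lem:known}(i) and \ref{lem:stab} give \eqref{eq:conc}. Taking expectations in \eqref{eq:fix} shows that $\E\vt=\vt[\Psi(\mu)-\E\Psi(\xi)]$. By Taylor's formula, $\|\Psi_i(\mu_i)-\E\Psi_i(\xi_i)\|\le Ch_i$. So \eqref{eq:lip} gives $\|\E\vt\|\le C\tau$, and the bound on $\delta$ follows from $\mu_i=\cB_i\E\vt$.

Let $\vt^0=\cT^{-1}\cB^*\zeta=(u^0,s^0)$ and $\xi^0=\cB\vt^0$. The proof of Lemma \ref{lem:stab} applies with $\chi$ replaced by $0$. Since $\E\xi^0=0$, Lemma \ref{lem:known}(i) yields $\E\|\xi_i^0\|^4\le Ch_i^2$. Now $\vt^0=\vt[\zeta+\Psi(\xi^0)]$, so \eqref{eq:Psi} and \eqref{eq:lip} give
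\[
\E\|\xi-\xi^0\|^2\le C\sum_i\E\|\xi_i^0\|^4\le C\tau^2.
\]
The quadratic part of $\Psi_i$ is $q_i(z,\rho)=(z\int\dot g_i\rho\,dH,\ \frac12\dot g_iz^2)$. We have $\|\Psi_i(x)-q_i(x)\|\le C\|x\|^3$ for all $x\in\cE$. This is Taylor's formula if $\|x\|\le\epsilon$, and otherwise it holds because both terms are $O(\|x\|^2)$. By \eqref{eq:Psi}, also $\|\Psi_i(x)-\Psi_i(\wt x)\|\le C(\|x\|+\|\wt x\|)\|x-\wt x\|$. Consequently,
\[
\|\E\Psi_i(\xi_i)-\E q_i(\xi_i^0)\|\le C(\sqrt h+\delta)\big(\E\|\xi_i-\xi_i^0\|^2\big)^{1/2}+Ch_i^{3/2}.
\]
The Euclidean norm over $i$ of the right side is at most $C\tau(\sqrt h+\delta)$. Finally, $b$ is the first component of $-\cT^{-1}\cB^*\E\Psi(\xi)$. The formula for $\cT^{-1}$ shows that $b^0$ is the first component of $-\cT^{-1}\sum_i\cB_i^*\E q_i(\xi_i^0)$.
\end{proof}

For a unit vector $a$, let $\wt\sigma_a^2$ be the variance of $\langle(a,0),\cT_\mu^{-1}\cB^*\zeta\rangle$.

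\begin{lem}\label{lem:clt}
Suppose $h+\delta\le c$. For every unit vector $a$,
\[
\Kol\big(a'(\bar u-b)/\wt\sigma_a\big)\le C\sqrt h,\qquad\Kol\big(a'(\bar u-b)/\sigma_a\big)\le C(\sqrt h+\delta).
\]
\end{lem}

\begin{proof}
Let $V_i=\Psi_i(\xi_i)-\Psi_i(\mu_i)-\dot\Psi_i(\mu_i)(\xi_i-\mu_i)$. Subtracting its expectation from \eqref{eq:fix} gives $\cT_\mu(\vt-\E\vt)=\cB^*(\zeta-V+\E V)$. With the nonrandom vector $\ell=\cB(\cT_\mu^{-1})^*(a,0)\in\cE^n$, we obtain
\[
a'(\bar u-b)=\sum_i\langle\ell_i,\zeta_i\rangle-\langle\ell,V-\E V\rangle.
\]
Here $\|\ell\|\le C$ and $\|\ell_i\|\le C\sqrt h$, so $\sum_i\E|\langle\ell_i,\zeta_i\rangle|^3\le C\sqrt h$.

Replacing $\cT_\mu$ by $\cT$ turns the first sum into $a'u^0$. It changes $\ell$ by at most $C\delta$, because $\|\cT_\mu-\cT\|\le C\delta$. Hence $|\wt\sigma_a-\sigma_a|\le C\delta$, and $\wt\sigma_a\ge c$ by Lemma \ref{lem:basic}(iii).

For the second term, put $v_i=\{\dot\Psi_i(\xi_i)-\dot\Psi_i(\mu_i)\}^*\ell_i$. Then
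\[
\Delta_k\langle\ell,V\rangle=\langle\cB^*v,\Delta_k\vt\rangle+\sum_i\langle\ell_i,\pi_{ik}\rangle.
\]
Since $v$ does not depend on $k$, Lemma \ref{lem:stab} gives
\[
\sum_k\big(\Delta_k\langle\ell,V\rangle\big)^2\le C\|v\|^2+C\|Q\|^2\|\ell\|^2\le C\sum_i\|\ell_i\|^2\|\xi_i-\mu_i\|^2+Ch^2.
\]
By \eqref{eq:conc}, the expectation is at most $Ch$. Lemma \ref{lem:known}(ii) proves the first claim. The second follows from $|\wt\sigma_a/\sigma_a-1|\le C\delta$.
\end{proof}

It remains to identify $\bar u$ with the MD estimator.

\begin{lem}\label{lem:min}
Suppose $h+\delta\le c$. There is an event $\cA$ on which $(\bar u,s)$ solves \eqref{eq:stat} and $\bar u$ is the unique minimizer of $L$ over $\cN$. It has the following properties.

(i) If $\gamma\equiv1$, then $\P(\cA^c)\le2ne^{-c/h}$.

(ii) If $\sqrt h\,\tau\le c$, then $\P(\cA^c)\le Ch\tau^2$.

(iii) If $p\le cR^2$, then on $\cA$, outside an event of probability at most $Ch$, $\bar u$ is the unique minimizer of $L$ over $\R^p$.
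\end{lem}

\begin{proof}
Let $\epsilon_1=\alpha^2/(2K^2)$ and
\[
\cA=\Big\{\max_i\|\xi_i\|\le\epsilon,\ \ \max_i\int|\rho_i|\,dH\le\epsilon_1\Big\}.
\]
On $\cA$, equations \eqref{eq:stat} hold. That is, $s=W-m(\cdot,\bar u)$ and $\sum_i\bc_i\int\partial_zF_i(y,z_i)\rho_i\,dH=0$. For $w\in\R^p$, put $m_w=m(\cdot,\bar u+w)-m(\cdot,\bar u)$. Then
\[
\int s'm_w\,dH=\sum_i\int\rho_i\big\{F_i(y,z_i+\bc_i'w)-F_i(y,z_i)-\partial_zF_i(y,z_i)\bc_i'w\big\}dH.
\]
As $|\partial_z^2F_i|\le1$ everywhere, this is at most $\epsilon_1K^2\|w\|^2/2$ in modulus. By Lemma \ref{lem:basic}(ii),
\begin{equation}\label{eq:growth}
L(\bar u+w)-L(\bar u)=\|m_w\|_H^2-2\int s'm_w\,dH\ge\alpha^2\|w\|^2/2
\end{equation}
whenever $\bar u+w\in\cN$ or $\|w\|\le R$. This proves the first assertion.

(i) If $\gamma\equiv1$, then $\int|\rho_i|\,dH\le\sqrt K\|\xi_i\|$. The claim follows from \eqref{eq:conc} and $\delta\le c$.

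(ii) The first condition in $\cA$ fails with probability at most $2\sum_ie^{-c/h_i}\le C\sum_ih_i^3$. For the second, \eqref{eq:f} and \eqref{eq:conc} give $|\E f_i(y,z_i)|\le C\gamma(y)(|\bc_i'b|+h_i)$. So $\|\E s(y)\|\le C\gamma(y)\tau$, and
\[
\int|\E\rho_i|\,dH\le C\sqrt h\,\tau\le\epsilon_1/2.
\]
Next, $\rho_i(y)-\E\rho_i(y)=\bd_i'W(y)-\bd_i'\{\bar m(y)-\E\bar m(y)\}$, and both terms have $L_6(\P)$ norm at most $C\gamma(y)\sqrt{h_i}$. For the first term, use the Marcinkiewicz--Zygmund inequality with $\E\eta_k(y)^6\le\gamma(y)^6$ and $\sum_k(\bd_i'\bd_k)^2\le K^2h_i$. For the second, use Lemmas \ref{lem:known}(i) and \ref{lem:stab}. The inequalities of Minkowski and Markov now give
\[
\P\Big(\int|\rho_i-\E\rho_i|\,dH>\epsilon_1/2\Big)\le Ch_i^3.
\]
Sum over $i$ and use $\sum_ih_i^3\le h\tau^2$.

(iii) Suppose that $\cA$ occurs and that $\|W\|_H\le\epsilon_2R$, for a small $\epsilon_2=\epsilon_2(K)$. By \eqref{eq:lip}, $\|\bar u\|\le C\|W\|_H\le R/2$. So \eqref{eq:growth} makes $\bar u$ the unique minimizer over $\|u\|\le R/2$. For $\|u\|>R/2$, Lemma \ref{lem:basic}(ii) gives $\|m(\cdot,u)\|_H\ge\alpha R/2>2\|W\|_H$. Hence $L(u)>L(0)\ge L(\bar u)$.

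To bound the exceptional probability, note that $\E\|W\|_H^2\le K^3p$. In the expansion $\|W\|_H^2=\sum_{i,k}\bd_i'\bd_k\int\eta_i\eta_k\,dH$, terms belonging to different unordered pairs are uncorrelated. Minkowski's inequality gives $\E(\int\eta_i^2dH)^2\le(\int\gamma^3dH)^2\le K^2$. Therefore $\Var\|W\|_H^2\le C\sum_{i,k}(\bd_i'\bd_k)^2\le Cp$. If $p\le cR^2$, Chebyshev's inequality yields
\[
\P(\|W\|_H>\epsilon_2R)\le Cp/R^4\le C/R^2\le Ch.\qedhere
\]
\end{proof}

We can now state the first main result.

\begin{thm}\label{thm:fixed}
Assume (a.1)--(a.3). There is a nonrandom $b_n\in\R^p$, with $\|b_n\|\le C\tau$ and $\|b_n-b^0\|\le C\tau\sqrt h(1+\tau)$, such that the local MD estimator satisfies
\begin{equation}\label{eq:main}
\sup_{\|a\|=1}\Kol\left(\frac{a'\{A^{-1}(\wh\beta-\beta_0)-b_n\}}{\sigma_a}\right)\le C\sqrt h\,(1+\tau).
\end{equation}
The global MD estimator satisfies the same bound if $p\le cR^2$, and in particular if $ph\le c$.
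\end{thm}

\begin{proof}
If $\sqrt h(1+\tau)$ exceeds a small constant, take $b_n=b^0$ and enlarge $C$. Otherwise take $b_n=b$. Lemma \ref{lem:mean} gives the bounds on $b_n$ and shows that $\delta\le C\sqrt h\,\tau$. Lemma \ref{lem:clt} gives \eqref{eq:main} with $\bar u$ in place of $\wh u$. By Lemma \ref{lem:min}(ii) and (iii), $\P(\wh u\ne\bar u)\le Ch(1+\tau^2)$.
\end{proof}

\begin{rem}
Since $\tau^2\le2K^2ph$, the bound tends to zero when $ph^2\to0$. For the standard choice, $ph^2\le nh^3$, so this condition is weaker than the one \citet{Mammen} uses for $M$-estimators. If $ph\to0$, then $b_n$ can be dropped, and the error for the global estimator is $O(\sqrt{ph})$. For fixed $p$ and $h\to0$, the Cram\'er--Wold device then gives $\Sigma^{-1/2}A^{-1}(\wh\beta-\beta_0)\Rightarrow N(0,I)$. This is the conclusion of \citet[Theorem 2.2]{Kim2023}, with the variance corrected as explained in Section \ref{sec:var}.
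\end{rem}

\subsection{The MD estimator with random predictors}

The term $\sqrt h\,\tau$ in \eqref{eq:main} comes from the bound on $\delta$, which allows the bias vector to be aligned with one of the predictors. A sampled predictor is nearly independent of the bias vector, so such alignment is unlikely. This leads to the second main result.

\begin{thm}\label{thm:random}
Let $H$ be a nonzero finite measure on $(0,\infty)$, and let $\|\beta_0\|\le K$. Let $\bx_1,\dots,\bx_n$ be independent and identically distributed, with $\E\bx_1\bx_1'=I$ and $\E\exp\{(\be'\bx_1)^2/K^2\}\le2$ for all unit vectors $\be$. Use the standard choice of $A$ and $D$, and put $\bar h=(p+\log n)/n$.

There are $c,C>0$, depending only on $K$ and $H$, such that the following holds when $n\ge2$ and $p\log n\le cn$. For all designs $X$ outside a set of probability $C/n$, there is a vector $b_n=b_n(X)$ for which, conditionally on $X$, the global MD estimator satisfies
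\[
\sup_{\|a\|=1}\Kol\left(\frac{a'\{A^{-1}(\wh\beta-\beta_0)-b_n\}}{\sigma_a}\right)\le C\sqrt{\frac{p+\log n}{n}}.
\]
Moreover, $h\le C\bar h$, $\|b_n\|\le C\tau$ and $\|b_n-b^0\|\le C\tau\sqrt{\bar h}$.
\end{thm}

\begin{rem}
The coordinates of $\bx_1$ may be dependent and may include an intercept. The condition $\E\bx_1\bx_1'=I$ is a normalization, because with standard weights the estimator is equivariant under invertible linear changes of the predictors.
\end{rem}

\begin{proof}
Constants in this proof may depend on $H$. Taking $c$ small forces $n$ to be large and $\bar h\log n$ to be small.

\emph{Step 1: the assumptions hold.} By the Paley--Zygmund and Markov inequalities, there are constants $M,\pi_0>0$ such that each set
\[
G_{\be}=\{x:\ 1/2<|\be'x|\le M,\ |\beta_0'x|\le M\},\qquad\|\be\|=1,
\]
has probability at least $\pi_0$. Except with probability $Cn^{-2}$, the following three statements hold:
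\begin{itemize}
\item the eigenvalues of $X'X/n$ lie in $[1/2,2]$;
\item $\max_k\|\bx_k\|^2\le C(p+\log n)$;
\item every $G_{\be}$ contains at least $\pi_0n/2$ of the predictors.
\end{itemize}
The first follows from \citet[Theorem 5.39]{V12}, by which the singular values of $X$ are within $C\sqrt p+t$ of $\sqrt n$ except with probability $2e^{-ct^2}$. The second is a union bound over $k$ and a $1/2$-net of the sphere. For the third, the sets $G_{\be}$ have VC dimension $O(p)$. The expected uniform deviation of their frequencies is therefore $O(\sqrt{p/n})$ \citep[Theorem 8.3.23]{V18}, and the bounded differences inequality gives a failure probability of at most $e^{-cn}$.

These statements imply $h\le C\bar h$. Apply the third to $A\be/\|A\be\|$. It gives at least $\pi_0n/2$ indices with $1/(8n)\le(\bc_k'\be)^2\le2M^2/n$ and $\int g_k\,dH\ge c$. Hence (a.1)--(a.3) hold with $\gamma\equiv1$, $R\ge\sqrt{n/2}/M$, and a constant depending only on $K$ and $H$.

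The same argument applies to each of the $n$ designs obtained by deleting one row. We use a common constant, and a common $\epsilon$, for all $n+1$ designs. The total exceptional probability is at most $C/n$.

\emph{Step 2: deleting one observation.} Define $T_k(z,\rho)=(\int g_k\rho\,dH,\ \rho+g_kz)$, so that $\|T_k\|\le C$. Since $\bd_k=\bc_k$ and $\sum_k\bc_k\bc_k'=I$, we have $\cT=\sum_k\cB_k^*T_k\cB_k$. In terms of $\Theta=A\vt\in\cE^p$, we have $\xi_k=\bx_k'\Theta$, and \eqref{eq:fix} becomes
\begin{equation}\label{eq:loo}
\sum_k\bx_k\big\{(T_k+\Psi_k)(\bx_k'\Theta)-\zeta_k\big\}=0.
\end{equation}
As a function of $\Theta$, the $k$th summand depends only on $(\bx_k,Y_k)$.

Let $\Theta^{(i)}$ solve \eqref{eq:loo} with the $i$th summand omitted. Set $\Theta^{(i)}=0$ if the design without row $i$ fails the statements of Step 1. Then $\Theta^{(i)}$ does not depend on $(\bx_i,Y_i)$. Put $\xi^{\#}=\bx_i'\Theta^{(i)}$.

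On the event of Step 1, $\Theta^{(i)}$ solves the full equation \eqref{eq:loo} with $\zeta_i$ replaced by $(T_i+\Psi_i)(\xi^\#)$. By \eqref{eq:lip},
\[
\|\xi_i-\xi^\#\|\le C\|\cB_i\|^2\,\|\zeta_i-(T_i+\Psi_i)(\xi^\#)\|\le Ch(1+\|\xi^\#\|).
\]
Since $h$ is small, it follows that $\|\xi_i-\xi^\#\|\le Ch(1+\|\xi_i\|)$. Take expectations given $X$, and use $\E(\|\xi_i\|\mid X)\le\|\mu_i\|+C\sqrt h$. With $\theta_i=\E(\Theta^{(i)}\mid X)$, this gives
\[
\|\mu_i\|\le2\|\bx_i'\theta_i\|+Ch.
\]

\emph{Step 3: the bound on $\delta$.} The element $\theta_i$ is a function of the other predictors only. Lemma \ref{lem:mean}, applied to the design without row $i$, gives $\|\theta_i\|\le C\sqrt{p\bar h/n}$.

For fixed $\theta\in\cE^p$, expansion in an orthonormal basis of $\cE$ and Minkowski's inequality give $(\E\|\bx_i'\theta\|^l)^{1/l}\le C\sqrt l\,\|\theta\|$ for $l\ge2$. Take $l=3\log n$. By Markov's inequality and a union bound, except with further probability $n^{-2}$,
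\begin{equation}\label{eq:delta}
\delta\le C\sqrt{p\bar h\log n/n}+C\bar h\le C\sqrt{\bar h}.
\end{equation}

Now take $b_n=b$. Lemmas \ref{lem:mean} and \ref{lem:clt} give the claims with $\bar u$ in place of $\wh u$. Since $p/R^2\le Cp/n$ is small, Lemma \ref{lem:min}(i) and (iii) give $\P(\wh u\ne\bar u\mid X)\le2ne^{-c/\bar h}+C\bar h\le C\bar h$.
\end{proof}

\subsection{Asymptotic variance and bias of the MD estimator}\label{sec:var}

The middle factor of \eqref{eq:Sigma} is a double integral. In \citet{Kim2023} it appears as the single integral $\int\Gamma(y)'\Lambda(y,y)\Gamma(y)\,dH(y)$. That expression cannot be right in general: doubling $H$ leaves the estimator unchanged but halves the resulting variance. For example, take $p=1$, $\bx_i=1$, $\beta_0=0$, the standard choice and Lebesgue measure. The single integral gives $37/54$, which is below the Cram\'er--Rao bound $1$, whereas \eqref{eq:Sigma} gives $29/27$.

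For inference, let $\wh\Sigma$ and $\wh b$ be \eqref{eq:Sigma} and \eqref{eq:b0} evaluated at the rates $\exp(\bx_i'\wh\beta)$, and let $\wh\sigma_a^2=a'\wh\Sigma a$. We consider two settings as $n\to\infty$, with $K$ fixed.
\begin{itemize}
\item[\textbf{(F)}] Theorem \ref{thm:fixed} applies to $\wh\beta$, $h=O(p/n)$, and $p^3/n^2\to0$.
\item[\textbf{(R)}] Theorem \ref{thm:random} applies with a fixed $H$, and $p\log n/n\to0$. We condition on designs outside the exceptional sets constructed in its proof.
\end{itemize}

\begin{cor}\label{cor:plug}
In either setting, $\|\wh\Sigma-\Sigma\|\to0$ in probability. Moreover, the following hold, where $a$ is any sequence of unit vectors.

(i) If $p^2/n\to0$, then $a'\wh u/\wh\sigma_a\Rightarrow N(0,1)$.

(ii) If $p^5/n^3\to0$ in (F), or $p^3\log n/n^2\to0$ in (R), then $a'(\wh u-\wh b)/\wh\sigma_a\Rightarrow N(0,1)$.

(iii) If $\|A\|\|A^{-1}\|$ is bounded, as it is in (R), then $(\wh\beta_j-\beta_{0j})/(A\wh\Sigma A')_{jj}^{1/2}$ is asymptotically standard normal, uniformly over all but $o(p)$ indices $j$.
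\end{cor}

\begin{proof}
Let $\omega=\max_i|\bc_i'\wh u|$. By \eqref{eq:conc} and Lemma \ref{lem:min}, $\omega=O_P(\delta+\sqrt{h\log n})$. This is $o_P(1)$ by \eqref{eq:mean} or \eqref{eq:delta}.

Suppose $\omega\le c$. By Lemma \ref{lem:basic}(i), inserting the estimated rates changes $\dot g_i(y)$ and $\Gamma(y)$ by at most $C\omega\gamma(y)$, and changes $\Lambda(y,t)$ by at most $C\omega$. It therefore changes $J^{-1}$, $\Sigma$ and $\Pi(y)$ by at most $C\omega$. The argument that bounded $b^0$ in Lemma \ref{lem:basic}(iii) then gives $\|\wh b-b^0\|\le C\omega\tau$.

Part (i) follows because $\|b_n\|\le C\tau\to0$. For (ii), we have $\|\wh b-b_n\|=O_P(\tau\delta+\tau\sqrt{h\log n})$. This is $O_P(p^{5/2}n^{-3/2}+p^{3/2}n^{-1}\sqrt{\log n})$ in (F), and $O_P(\bar h\sqrt{p\log n})$ in (R).

For (iii), let $a_j$ be the normalized $j$th row of $A$. The statistic in question is $a_j'\wh u/\wh\sigma_{a_j}$, and
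\[
\sum_j(a_j'b_n)^2\le\|A\|^2\|A^{-1}\|^2\|b_n\|^2=O(ph).
\]
So $|a_j'b_n|\le h^{1/4}$ for all but $O(p\sqrt h)$ indices.
\end{proof}

\section{Studies of sharpness}

Throughout this section, $\beta_0=0$, the measure $H$ is fixed, and we use the standard choice of $A$ and $D$.

\subsection{The need for centering}

Here $g_i(y)=g(y)=ye^{-y}$, $\dot g_i(y)=\dot g(y)=(1-y)g(y)$ and $\Gamma=gI$. Let
\[
j_H=\int g^2dH,\qquad\phi_1=\int_{[Y_1,\infty)}g\,dH,\qquad\phi_2=\int_{[Y_1,\infty)}\dot g\,dH.
\]
Then $\Sigma=\sigma^2I$ with $\sigma^2=\Var(\phi_1)/j_H^2$, and $\Pi(y)=\{\E(\eta_1(y)\phi_1)/j_H-\sigma^2g(y)\}I$. Formula \eqref{eq:b0} reduces to
\begin{equation}\label{eq:kappa}
b^0=\kappa_H\sum_ih_i\bc_i,\qquad\kappa_H=\frac{\Cov(\phi_1,\phi_2)}{j_H^2}-\frac{3\sigma^2}{2j_H}\int g\dot g\,dH.
\end{equation}

For Lebesgue measure, $\phi_1=(1+Y_1)e^{-Y_1}$ and $\phi_2=-(1+Y_1+Y_1^2)e^{-Y_1}$. Integration gives
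\[
j_H=\tfrac14,\quad\sigma^2=\tfrac{29}{27},\quad\Cov(\phi_1,\phi_2)=-\tfrac1{36},\quad\int g\dot g\,dH=-\tfrac18,\quad\kappa_H=\tfrac{13}{36}.
\]
For $dH=e^{-y}dy$, we have $\phi_1=(Y_1/2+1/4)e^{-2Y_1}$ and $\phi_2=-Y_1^2e^{-2Y_1}/2$. In this case
\[
j_H=\tfrac2{27},\quad\Cov(\phi_1,\phi_2)=\tfrac5{972}-\tfrac{11}{2500},\quad\int g\dot g\,dH=0,\quad\kappa_H=\tfrac{339}{2500}.
\]
The next theorem therefore applies to the estimators called MD1 and MD2 in \citet{Kim2023}.

\begin{thm}\label{thm:center}
Assume (F) or (R) and $\kappa_H\ne0$. Suppose the column space of $X$ contains the constant vector, and let $\bar\bx=n^{-1}\sum_i\bx_i$. Then $\sqrt n\,\bar\bx'\wh\beta/\sigma\Rightarrow N(0,1)$ if and only if $p^2/n\to0$.
\end{thm}

\begin{proof}
Let $a=n^{-1/2}\sum_i\bc_i$. The hat matrix $(\bc_i'\bc_k)$ fixes the constant vector, so $\bc_i'a=n^{-1/2}$ and $\|a\|=1$. Also $a'\wh u=\sqrt n\,\bar\bx'\wh\beta$. By \eqref{eq:kappa} and $\sum_ih_i=p$, we have $a'b^0=\kappa_Hp/\sqrt n$.

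In both settings, $\|b_n-b^0\|=o(\tau)$ and $\tau=O((p+\log n)/\sqrt n)$. Hence $a'b_n=\{\kappa_H+o(1)\}p/\sqrt n+o(1)$. The claim follows because $a'(\wh u-b_n)/\sigma\Rightarrow N(0,1)$.
\end{proof}

\subsection{The order of the error}

We show that both terms of \eqref{eq:main} are needed. Let $H$ be the unit mass at $y=2$. Then (a.1)--(a.3) hold with $K=4$ and $\gamma\equiv1$ for every design of full rank. Since $\dot g(2)=-g(2)$, formula \eqref{eq:kappa} gives $\kappa_H=\sigma^2/2>0$.

\begin{rem}\label{rem:lattice}
Let each coordinate vector of $\R^p$ occur $N$ times as a predictor, so that $h=1/N$. The first coordinate of the local estimator is then a function of a binomial variable with parameters $N$ and $1-e^{-2}$. It has an atom of mass at least $cN^{-1/2}$. Its Kolmogorov distance from every normal law is therefore at least $c\sqrt h$.
\end{rem}

For the second term, add to this design $N$ copies of the predictor $a=p^{-1/2}(1,\dots,1)'$. Then $n=N(p+1)$ and $X'X=N(I+aa')$. Direct calculation gives
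\[
(h_i,\ \bc_i'a)=\begin{cases}\big(\{1-1/(2p)\}/N,\ (2Np)^{-1/2}\big)&\text{for an original row},\\ \big(1/(2N),\ (2N)^{-1/2}\big)&\text{for an added row}.\end{cases}
\]
The design is balanced, $\tau\asymp\sqrt{p/N}$, and $\sqrt h\,\tau\asymp\sqrt p/N\asymp p^{3/2}/n$.

\begin{thm}\label{thm:rate}
There are absolute constants $c,c_0,C_0>0$ such that, for this design and $C_0N\le p\le c_0N^2$, both the local and the global MD estimator satisfy
\[
\inf_{v\in\R}\Kol\big((a'\wh u-v)/\sigma_a\big)\ge c\sqrt p/N.
\]
In particular, the normal approximation with variance \eqref{eq:Sigma} can fail for every choice of center when $p\asymp n^{2/3}$.
\end{thm}

\begin{proof}
Put $t=\sqrt p/N\le\sqrt{c_0}$. Then $\sqrt h\le N^{-1/2}\le t/\sqrt{C_0}$, and $\delta\le Ct$ by \eqref{eq:mean}. Identify $L_2(\nu)$ with $\R$, and write $g=g(2)$ and $F=F_i$. The first component of \eqref{eq:fix} is
\[
\sum_i\big\{(1-\chi_i)g+\chi_i\,\partial_zF(2,z_i)\big\}\bc_i\bc_i'\,s=0,\qquad\chi_i=\chi(\|\xi_i\|^2/\epsilon^2).
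\]
The matrix is positive definite, so $s=0$ for every sample. On $\cA$ we thus have $L(\bar u)=0$, and Lemma \ref{lem:basic}(ii) shows that $\bar u$ is also the unique global minimizer. Since $n\le2N^3$, Lemmas \ref{lem:clt} and \ref{lem:min}(i) give, for both estimators,
\begin{equation}\label{eq:tilde}
\Kol\big(a'(\wh u-b)/\wt\sigma_a\big)\le CN^{-1/2}+2ne^{-cN}\le Ct/\sqrt{C_0}.
\end{equation}

We now bound $\wt\sigma_a$ from below. For small $c_0$, the cutoffs equal one near $\mu_i=(\bc_i'b,0)$. Hence $\cT_\mu(u,s)=(Gs,\ s+Gu)$, where
\[
G=\sum_i\partial_zF(2,\bc_i'b)\,\bc_i\bc_i'=g\Big\{I-\sum_i(\bc_i'b)\bc_i\bc_i'+O(\delta^2)\Big\}.
\]
The sum in braces has norm at most $\delta$. We have $\wt\sigma_a^2=\Var\{a'G^{-1}W(2)\}$, and the covariance matrix of $W(2)$ is $g^2\sigma^2I$. Therefore
\[
\wt\sigma_a/\sigma_a=\|gG^{-1}a\|\ge g\,a'G^{-1}a\ge1+\sum_i(\bc_i'b)(\bc_i'a)^2-Ct^2.
\]
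By symmetry, $\sum_i(\bc_i'a)^2\bc_i$ is a multiple of $a$. The last sum thus equals $(a'b)\sum_i(\bc_i'a)^3$. The values listed before the theorem give
\[
\sum_i(\bc_i'a)^3\ge(8N)^{-1/2},\qquad a'b^0=\kappa_H\sum_ih_i\,\bc_i'a\ge\kappa_H\sqrt{p/(2N)}.
\]
By \eqref{eq:mean}, $\|b-b^0\|\le Ct\sqrt{p/N}$. For small $c_0$, we conclude that
\[
\wt\sigma_a/\sigma_a\ge1+\kappa_Ht/4-Ct^2\ge1+ct.
\]

A normal law with standard deviation $\wt\sigma_a$, whatever its mean, gives the interval $(-\sigma_a,\sigma_a]$ mass at most $2\Phi(\sigma_a/\wt\sigma_a)-1\le2\Phi(1)-1-ct$. Together with \eqref{eq:tilde}, this proves the theorem for large $C_0$.
\end{proof}

\section{Conclusion}

This study extended the asymptotic normality of the MD estimator in exponential regression from a fixed number of predictors to a growing one, with explicit rates. Over balanced deterministic designs, the exact ranges are $p=o(n^{1/2})$ without centering and $p=o(n^{2/3})$ with centering and the variance \eqref{eq:Sigma}. For sub-Gaussian predictors, the centered global minimizer remains approximately normal up to $p=cn/\log n$.

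Some questions remain. Theorem \ref{thm:random} is proved only for finite integrating measures, and we do not know whether its logarithm is needed. When $p\log n/n\to0$ in that setting, the usual confidence intervals are valid for all but a vanishing fraction of the coefficients. Our estimate of the center of an arbitrary contrast, however, requires $p^3\log n/n^2\to0$. Estimating that center over the whole range is left for future work.

\end{document}
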